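\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\He}{\mathrm H}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\td}{\,\mathrm d}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\AUC}{AUC}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

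\title{Uniformly definite quadratic storage functions of linear time-varying systems: a classification of supply rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability arguments call for storage functions that lie between two positive multiples of $\norm{x}^2$, uniformly in time. Every passive linear time-varying (LTV) system is known to have a quadratic storage function, but this function may be zero even when a uniformly definite storage function exists.
We determine all constant quadratic supply rates for which every finite-dimensional LTV system with a uniformly definite storage function also has a uniformly definite quadratic one.
If the supply rate has $\nu$ negative eigenvalues and involves $\ell$ independent outputs, this is the case if and only if $\nu\geq\ell$. The condition covers passivity and $L^2$-gain bounds, and no controllability, observability or asymptotic stability is required.
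Under this condition, every storage function that is a squared seminorm lies within a factor $2n+1$ of a quadratic one, where $n$ is the state dimension. For passivity, no factor below $2n-1$ is possible.
If the given storage function is convex, the exact condition becomes $\nu\geq\ell$ or $\nu=0$. If its curvature has uniform positive lower and upper bounds, the conclusion holds for every quadratic supply rate.
\end{abstract}

\section{Introduction}

Storage functions connect the input-output behavior of a dissipative system with its internal stability \cite{Wil72,HilM80}. For linear systems one usually looks for them among quadratic forms, since the dissipation inequality then becomes a linear matrix inequality. It is therefore important to know whether this restriction loses anything.

For passive linear time-varying (LTV) systems, quadratic storage functions were classically obtained under smoothness, controllability and observability assumptions \cite{AndM74}; see \cite{CheGHMM24} for a recent account. Morandin and Hinsen \cite{MorH24} showed that the available storage of a passive LTV system is quadratic without such assumptions, and they determined the regularity and rank structure of quadratic storage functions. The available storage, however, is the smallest storage function. It vanishes identically if, for instance, the output is zero. A stability proof, for the system alone or inside an interconnection, typically needs a storage function that is \emph{uniformly definite}, i.e., $\alpha\norm{x}^2\leq V(t,x)\leq\beta\norm{x}^2$ with $\alpha>0$. The classical converse Lyapunov theorems do not close this gap. They concern systems without inputs, and they either assume exponential stability \cite{AndM69} or produce functions that need not be quadratic \cite{KurV57}.

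In this paper we ask when a uniformly definite storage function can be replaced by a uniformly definite quadratic one. We answer the question for every constant quadratic supply rate. Let $\nu$ be the number of its negative eigenvalues and $\ell$ the number of independent outputs that it involves. Then the replacement is possible, for all finite-dimensional LTV systems,
\begin{itemize}
\item for arbitrary storage functions, if and only if $\nu\geq\ell$;
\item for convex storage functions, if and only if $\nu\geq\ell$ or $\nu=0$;
\item for storage functions with uniform positive lower and upper curvature bounds, always.
\end{itemize}
Passivity falls under the first case. In that case each of the bounds $\alpha$ and $\beta$ deteriorates at most by the factor $2n+1$, where $n$ is the state dimension. For passivity we also obtain a criterion: a uniformly definite quadratic storage function exists exactly when the free system is uniformly stable, the available storage is at most $\beta\norm{x}^2$, and the supply needed to reach $x$ from rest is at least $\alpha\norm{x}^2$, for some $\alpha,\beta>0$.

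Several ingredients have earlier sources. For nonsingular supply rates, $\nu=\ell$ is the signature condition of time-invariant behavioral theory \cite{WilT02}. Our starting point is semidefinite duality, as used for time-invariant systems in \cite{BalV03}. We estimate the dual problem by means of contractive time-varying realizations \cite{DewV98} and a time-varying form of the bound of Boyd and Doyle \cite{BoyD87} on the peak gain in terms of Hankel singular values. The Gaussian averaging follows an idea of Kwapie\'n \cite{Kwa72}, and the lower bounds use conditional bases, in the spirit of \cite{McCS65}. At one fixed time, the approximation of a norm by a quadratic form is John's theorem \cite{Joh48}. Nested ellipsoidal approximations, with a loss depending on an aspect ratio, are constructed online in \cite{MakMO22}.

Section~\ref{sec:prelim} contains the duality principle and an inequality for triangular arrays. We treat storage functions of bounded curvature in Section~\ref{sec:curv}, nonnegative supply rates in Section~\ref{sec:nonneg}, and the case $\nu\geq\ell$ in Section~\ref{sec:passive}. In Section~\ref{sec:class} we construct counterexamples for all remaining cases and state the classification as Theorem~\ref{thm:main}.

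\subsection{Notation}

We write $M^\He$ for the conjugate transpose, $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\cdot}_F$ for the Frobenius norm. A \emph{contraction} is a matrix with $\norm{M}\leq1$. Matrices may have no rows or no columns.
A \emph{Hermitian form} on a complex vector space is a function $z\mapsto b(z,z)$, where $b$ is sesquilinear and Hermitian. Inequalities between functions are meant pointwise, and those between Hermitian matrices in the Loewner order.
If $F=(v_1,\ldots,v_r)$ is a finite row of vectors, for example the columns of a matrix, and $\varphi$ is a function of one vector, we put
\[
\varphi[F]\coloneqq\varphi(v_1)+\dots+\varphi(v_r).
\]

\subsection{Setting}

Let $\T\subseteq\R$ be an open interval. We study systems
\begin{equation}\label{eq:sys}
\dot x(t)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t)+D(t)u(t),
\end{equation}
with $A\in L^1_\loc$, $B,C\in L^2_\loc$ and $D\in L^\infty_\loc$, as in \cite{MorH24}. A \emph{solution} is a triple $z=(x,u,y)$ with $x\in W^{1,1}_\loc(\T,\C^n)$, $u\in L^2_\loc(\T,\C^m)$ and $y\in L^2_\loc(\T,\C^\ell)$ that satisfies \eqref{eq:sys} almost everywhere. An input and a state at one time determine exactly one solution. The solutions form a vector space, and two solutions that have the same state at some time can be concatenated there.

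A constant Hermitian matrix $\Pi\in\C^{\ell+m,\ell+m}$ defines the \emph{supply rate} and the \emph{supply}
\[
s(y,u)=\bmat{y\\u}^\He\Pi\bmat{y\\u},\qquad S_{r,t}(z)=\int_r^t s\bigl(y(\tau),u(\tau)\bigr)\td\tau .
\]
We denote by $\nu$ the number of negative eigenvalues of $\Pi$, counted with multiplicity. \emph{Passivity} refers to the case $\ell=m$ and $s(y,u)=\re(y^\He u)$.

\begin{definition}
A \emph{storage function} is a map $V:\T\times\C^n\to[0,\infty)$ with $V(t,0)=0$ such that
\[
V\bigl(t,x(t)\bigr)-V\bigl(r,x(r)\bigr)\leq S_{r,t}(z)
\]
for all solutions $z$ and all $r\leq t$ in $\T$. It is \emph{quadratic} if every $V(t,\cdot)$ is a Hermitian form, and \emph{convex} if every $V(t,\cdot)$ is convex. It is \emph{uniformly definite}, with bounds $0<\alpha\leq\beta$, if $\alpha\norm{x}^2\leq V(t,x)\leq\beta\norm{x}^2$ for all $t$ and $x$.
\end{definition}

\noindent In order to count outputs meaningfully, in Section~\ref{sec:class} we assume that
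\begin{equation}\label{eq:normal}
\text{the first $\ell$ columns of $\Pi$ are linearly independent.}
\end{equation}
This is only a normalization. Output directions $y$ with $(y,0)\in\Ker\Pi$ do not enter the supply rate, and discarding them changes neither $\nu$ nor the storage functions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Ensembles of solutions}

The total value of a Hermitian form on a collection of states depends only on their second moment. This leads to the following test objects.

\begin{definition}
An \emph{ensemble} consists of times $t_1\leq\dots\leq t_N$ in $\T$, matrices $F_k,G_k$ with $n$ rows for $1\leq k\leq N$, and finite rows $Z_k$ of solutions for $1\leq k<N$, such that
\begin{equation}\label{eq:balance}
X_{k-1}(t_k)X_{k-1}(t_k)^\He+F_kF_k^\He=X_k(t_k)X_k(t_k)^\He+G_kG_k^\He,\qquad 1\leq k\leq N.
\end{equation}
Here the columns of $X_k(t)$ are the states at time $t$ of the solutions in $Z_k$, and $X_0$ and $X_N$ have no columns. The \emph{supply} of the ensemble is $\mathcal S=\sum_{k<N}S_{t_k,t_{k+1}}[Z_k]$.
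\end{definition}

\noindent One may think of the columns of $F_k$ as states that are fed in at time $t_k$, and of the columns of $G_k$ as states that are withdrawn.

\begin{lemma}\label{lem:dual}
For $t\in\T$, let $\varphi_t,\psi_t:\C^n\to[0,\infty)$ be positively homogeneous of degree two. Suppose that every ensemble satisfies
\begin{equation}\label{eq:dual}
\sum_k\varphi_{t_k}[G_k]\leq\sum_k\psi_{t_k}[F_k]+\mathcal S .
\end{equation}
Then there is a quadratic storage function $W$ with $\varphi_t\leq W(t,\cdot)\leq\psi_t$ for all $t\in\T$.
\end{lemma}

\begin{proof}
We look for Hermitian forms $q_t$ that satisfy the affine inequalities
\begin{equation}\label{eq:constraints}
q_t(v)-\varphi_t(v)\geq0,\qquad \psi_t(v)-q_t(v)\geq0,\qquad S_{r,t}(z)-q_t(x(t))+q_r(x(r))\geq0
\end{equation}
for all $v\in\C^n$, all solutions $z$ and all $r\leq t$. For each $t$, finitely many inequalities of the first two kinds confine $q_t$ to a compact set. By Tychonoff's theorem, it suffices to show that every finite subsystem of \eqref{eq:constraints} is solvable.

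Suppose that a finite subsystem, involving the times $t_1<\dots<t_N$, is not solvable. We may assume that its inequalities of the third kind concern consecutive times, since the others are sums of these. By Farkas' lemma, a nonnegative combination of its left-hand sides is a negative constant, independent of the $q_{t_k}$. By homogeneity, we can absorb the multipliers into the vectors and solutions. Collect the vectors in the inequalities of the first and second kind at $t_k$ in $G_k$ and $F_k$, respectively, and the solutions for $[t_k,t_{k+1}]$ in $Z_k$. Independence of $q_{t_k}$ is then \eqref{eq:balance}, and negativity of the constant contradicts \eqref{eq:dual}.
\end{proof}

\subsection{An inequality for triangular arrays}

The peak gain of a time-invariant system can be estimated along the diagonal of its Hankel matrix \cite{BoyD87}. For a general triangular array we obtain suitable diagonals by rescaling the two indices separately.

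\begin{lemma}\label{lem:array}
Let $f,g\in[0,\infty)^N$, let $e\geq0$, and let $\tau_{jk}\geq0$ for $1\leq j<k\leq N$. Suppose that for every $r<N$ with $f_r>0$ there are numbers $\xi_j,\eta_k\geq0$ with
\[
\tau_{jk}\leq\xi_j\eta_k\quad(j\leq r<k),\qquad \sum_{j\leq r}\xi_j^2\leq e,\qquad\sum_{k>r}\eta_k^2\leq e .
\]
Then $\sum_{j<k}\tau_{jk}f_jg_k\leq2e\norm{f}\norm{g}$.
\end{lemma}

\begin{proof}
We may assume $\norm f=\norm g=1$. Divide $[0,1)$ into consecutive half-open intervals $I_j$ of lengths $f_j^2$, and also into consecutive half-open intervals $J_k$ of lengths $g_k^2$. For $\rho\in[0,2]$, let $\mu_{jk}(\rho)$ be the length of $I_j\cap(\rho-J_k)$. Then
\[
\sum_k\mu_{jk}(\rho)\leq f_j^2,\qquad\sum_j\mu_{jk}(\rho)\leq g_k^2,\qquad\int_0^2\mu_{jk}(\rho)\td\rho=f_j^2g_k^2 .
\]
Fix $\rho$, and call $(j,k)$ active if $j<k$ and $\mu_{jk}(\rho)>0$. Any two active pairs $(j,k)$ and $(j',k')$ satisfy $j'<k$. Otherwise $j<j'$ and $k<k'$, so the sets $I_j+J_k$ and $I_{j'}+J_{k'}$ are disjoint, although both contain $\rho$.

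If there are active pairs, let $r$ be their largest first index. Then $f_r>0$, and $j\leq r<k$ for every active pair. Hence
\[
\sum_{(j,k)\text{ active}}\frac{\tau_{jk}}{f_jg_k}\,\mu_{jk}(\rho)
\leq\frac12\sum_{(j,k)\text{ active}}\Bigl(\frac{\xi_j^2}{f_j^2}+\frac{\eta_k^2}{g_k^2}\Bigr)\mu_{jk}(\rho)\leq e .
\]
Integrating the left-hand side over $\rho\in[0,2]$ gives the claim.
\end{proof}

\section{Storage functions of bounded curvature}\label{sec:curv}

If every $V(t,\cdot)$ is twice differentiable at the origin, then the second-order Taylor terms form a quadratic storage function. Bounds on second differences are enough to reach the same conclusion, for any supply rate.

\begin{theorem}\label{thm:curv}
Let $\Pi$ be arbitrary, let $0<\alpha\leq\beta$, and let $V$ be a storage function with
\begin{equation}\label{eq:curv}
\alpha\norm{v}^2\leq\tfrac12\bigl(V(t,x+v)+V(t,x-v)\bigr)-V(t,x)\leq\beta\norm{v}^2
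\end{equation}
for all $t,x,v$. Then there is a uniformly definite quadratic storage function with bounds $\alpha$ and $\beta$.
\end{theorem}

\begin{proof}
The function $V(t,\cdot)$ is midpoint convex and bounded by $2\beta\norm{\cdot}^2$, hence continuous. For a matrix $X$ with $n$ rows let $\Psi_t(X)=\mathbb E\,V(t,X\gamma)$, where $\gamma$ is a standard circular complex Gaussian vector of matching size. This number depends on $X$ only through $XX^\He$. Since Gaussian vectors are symmetric, \eqref{eq:curv} gives
\[
\alpha\norm{F}_F^2\leq\Psi_t\bigl(\bmat{X&F}\bigr)-\Psi_t(X)\leq\beta\norm{F}_F^2 .
\]
For an ensemble, \eqref{eq:balance} therefore implies
\[
\alpha\norm{G_k}_F^2+\Psi_{t_k}\bigl(X_k(t_k)\bigr)\leq\Psi_{t_k}\bigl(X_{k-1}(t_k)\bigr)+\beta\norm{F_k}_F^2 .
\]
The expectation of the dissipation inequality along the solution $Z_k\gamma$ is
\[
\Psi_{t_{k+1}}\bigl(X_k(t_{k+1})\bigr)\leq\Psi_{t_k}\bigl(X_k(t_k)\bigr)+S_{t_k,t_{k+1}}[Z_k].
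\]
Summing both families of inequalities yields \eqref{eq:dual} with $\varphi_t=\alpha\norm{\cdot}^2$ and $\psi_t=\beta\norm{\cdot}^2$. We conclude with Lemma~\ref{lem:dual}.
\end{proof}

\section{Nonnegative supply rates}\label{sec:nonneg}

A squared norm can have corners and flat pieces, so it need not satisfy either inequality in \eqref{eq:curv}. For $\nu=0$ we replace the curvature bounds by a rank argument.

\begin{theorem}\label{thm:nonneg}
Let $\Pi\geq0$ and $\kappa=2n-1$. Suppose that $(t,x)\mapsto p_t(x)^2$ is a storage function, where every $p_t$ is a seminorm. Then there is a quadratic storage function $W$ with
\[
\frac{p_t(x)^2}{1+\kappa^2}\leq W(t,x)\leq p_t(x)^2 .
\]
If $\Pi=0$, then $1+\kappa^2$ can be replaced by $\kappa^2$.
\end{theorem}

\begin{proof}
For an ensemble, define $f,g\in[0,\infty)^N$ by $f_k^2=p_{t_k}^2[F_k]$ and $g_k^2=p_{t_k}^2[G_k]$. We first modify the ensemble without changing $\norm g$ and without increasing $\norm f^2+\mathcal S$. For the modified ensemble we then prove
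\begin{equation}\label{eq:key}
\norm g\leq\sqrt{\mathcal S}+\kappa\norm f .
\end{equation}
By the Cauchy--Schwarz inequality, this gives $\norm g^2\leq(1+\kappa^2)(\norm f^2+\mathcal S)$ for all ensembles. If $\Pi=0$, it gives $\norm g^2\leq\kappa^2\norm f^2$. Both claims then follow from Lemma~\ref{lem:dual}.

\emph{Step 1: every $G_k$ has one column.} If $G_k$ has no columns, we give it a zero column. If it has several, we repeat the time $t_k$, feed in $F_k$ at the first copy, and withdraw one column at each copy. Over the intermediate intervals of length zero we carry $X_k(t_k)$ and the columns not yet withdrawn. This requires no supply.

\emph{Step 2: for every $k$, either $F_k=0$ or $\rank X_k(t_k)\leq n-1$.} This holds for $k=N$, and we arrange it for $k=1,\ldots,N-1$ in this order. Suppose that $P=X_k(t_k)X_k(t_k)^\He$ is invertible. Let $\lambda$ be the largest number in $[0,1]$ with $\lambda F_kF_k^\He\leq P$, and put
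\[
L=\sqrt\lambda\,X_k(t_k)^\He P^{-1}F_k,\qquad L'=(I-LL^\He)^{1/2}.
\]
Here $L$ is a contraction and $X_k(t_k)L=\sqrt\lambda F_k$. We replace $F_k$ by $\sqrt{1-\lambda}\,F_k$ and $Z_k$ by $Z_kL'$, and we append the columns of $X_k(t_{k+1})L$ to $F_{k+1}$. This preserves \eqref{eq:balance}. The supply decreases by $S_{t_k,t_{k+1}}[Z_kL]$, and by the dissipation inequality along $Z_kL$, the number $\norm f^2$ increases at most by the same amount. Either $\lambda=1$, or the new second moment $P-\lambda F_kF_k^\He$ is singular, as required.

\emph{Step 3: tracing the withdrawn states back in time.} If $MM^\He=\widetilde M\widetilde M^\He$, then $U=M^+\widetilde M$ is a contraction with $\widetilde M=MU$, where $M^+$ is the pseudoinverse. Thus \eqref{eq:balance} provides contractions $U_k$ with
\[
\bmat{X_k(t_k)&G_k}=\bmat{X_{k-1}(t_k)&F_k}U_k,\qquad U_k=\bmat{\mathsf a_k&\mathsf c_k\\\mathsf b_k&\mathsf d_k}.
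\]
By construction, $\mathsf a_k=\mathsf a_kE_k$ and $\mathsf b_k=\mathsf b_kE_k$, where $E_k$ is the orthogonal projector onto $(\Ker X_k(t_k))^\perp$. Define
\[
h_{jk}=\mathsf a_{j+1}\cdots\mathsf a_{k-1}\mathsf c_k\quad(j<k),\qquad M_{jr}=\mathsf b_j\mathsf a_{j+1}\cdots\mathsf a_r\quad(j\leq r).
\]
We have $\mathsf a_k\mathsf a_k^\He+\mathsf c_k\mathsf c_k^\He\leq I$ and $\mathsf a_k^\He\mathsf a_k+\mathsf b_k^\He\mathsf b_k\leq E_k$. Backward and forward induction on $r$, respectively, give
\begin{equation}\label{eq:gram}
\sum_{k>r}h_{rk}h_{rk}^\He\leq I,\qquad\sum_{j\leq r}M_{jr}^\He M_{jr}\leq E_r .
\end{equation}
Moreover,
\[
X_j(t_j)h_{jk}=X_{j-1}(t_j)h_{j-1,k}+F_j\mathsf b_jh_{jk}\quad(j<k),\qquad G_k=X_{k-1}(t_k)h_{k-1,k}+F_k\mathsf d_k .
\]
So $G_k$ is reached from the zero state as follows: for $j=1,\ldots,k-1$ the state jumps by $F_j\mathsf b_jh_{jk}$ at time $t_j$ and follows the solution $Z_jh_{jk}$ on $[t_j,t_{j+1}]$, and finally it jumps by $F_k\mathsf d_k$. Let
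\[
\sigma_k^2=\sum_{j<k}S_{t_j,t_{j+1}}(Z_jh_{jk}),\qquad\sigma_k\geq0,
\]
be the supply along this path. The forms $S_{t_j,t_{j+1}}$ are nonnegative, so \eqref{eq:gram} implies $\norm\sigma^2\leq\mathcal S$.

\emph{Step 4: the estimate.} A jump by $F_jv$ increases the seminorm of the state at most by $p_{t_j}(F_jv)\leq f_j\norm v$. An interval with supply $w\geq0$ increases its square at most by $w$. Since $\sqrt{(a+b)^2+w}\leq\sqrt{a^2+w}+b$ for $a,b\geq0$, induction along the path yields
\begin{equation}\label{eq:path}
g_k\leq\sigma_k+f_k+\sum_{j<k}\tau_{jk}f_j,\qquad\tau_{jk}\coloneqq\norm{\mathsf b_jh_{jk}} .
\end{equation}
For $j\leq r<k$ we have $\mathsf b_jh_{jk}=M_{jr}E_rh_{rk}$, and so $\tau_{jk}\leq\norm{M_{jr}}_F\norm{E_rh_{rk}}$. By \eqref{eq:gram}, both $\sum_{j\leq r}\norm{M_{jr}}_F^2$ and $\sum_{k>r}\norm{E_rh_{rk}}^2$ are at most $\rank E_r$. By Step~2, this rank is at most $n-1$ whenever $f_r>0$. We multiply \eqref{eq:path} by $g_k$, sum over $k$, and apply Lemma~\ref{lem:array} to obtain
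\[
\norm g^2\leq\bigl(\sqrt{\mathcal S}+\norm f+2(n-1)\norm f\bigr)\norm g .
\]
This proves \eqref{eq:key}.
\end{proof}

\begin{corollary}\label{cor:convex}
Let $\nu=0$. If there is a uniformly definite convex storage function with bounds $\alpha$ and $\beta$, then there is a uniformly definite quadratic one with bounds $\alpha/(1+(2n-1)^2)$ and $\beta$.
\end{corollary}

\begin{proof}
Let $V$ be the given function. For every $\lambda\in\C\setminus\{0\}$, the function $\abs\lambda^{-2}V(t,\lambda x)$ is a convex storage function with the same bounds, and so is the supremum $\widetilde V$ of these functions. Since $\widetilde V(t,\cdot)$ is convex and $\widetilde V(t,\lambda x)=\abs\lambda^2\widetilde V(t,x)$, its square root is a norm. Now apply Theorem~\ref{thm:nonneg}.
\end{proof}

\section{Supply rates of passive type}\label{sec:passive}

We turn to the case $\nu\geq\ell$. It includes passivity, the supply rates $\gamma^2\norm u^2-\norm y^2$, and the supply rates $\re(y^\He u)-\delta\norm u^2-\varepsilon\norm y^2$ with $\delta,\varepsilon\in\R$ and $4\delta\varepsilon<1$. The supply can now have both signs, and the estimate \eqref{eq:path} is no longer available. Instead, we use that the ports can be closed in such a way that no energy enters.

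\subsection{Terminations and the available storage}

\begin{definition}
A \emph{termination} is a feedback $K\in L^2_\loc(\T,\C^{m,n})$ such that $s(y,u)\leq0$ almost everywhere along all solutions with $u=Kx$. Once $K$ is fixed, we call these solutions \emph{free}.
\end{definition}

\noindent Since $A+BK\in L^1_\loc$, exactly one free solution passes through a given state at a given time. For passivity we always take $K=0$.

\begin{lemma}\label{lem:term}
If $\nu\geq\ell$ and \eqref{eq:sys} has a storage function, then $\nu=\ell$ and a termination exists.
\end{lemma}

\begin{proof}
Let $t$ be a Lebesgue point of $\norm B$, $\norm C^2$ and $D$. Consider the solution $z$ with $x(t)=0$ and constant input $u_0$. On $[t,t+h]$ we have $x=O(h)$, and therefore
\[
0\leq S_{t,t+h}(z)=h\,s\bigl(D(t)u_0,u_0\bigr)+o(h).
\]
Thus, for almost every $t$, the supply rate is nonnegative on the $m$-dimensional graph of $D(t)$. This graph meets the negative spectral subspace $\mathcal N_-$ of $\Pi$ only in zero, so $\nu=\ell$.

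Let $E\in\C^{m,\ell+m}$ have kernel $\mathcal N_-$. By compactness, there is $c>0$ with $\norm{Ew}\geq c\norm w$ whenever $w^\He\Pi w\geq0$. Hence $M=E\left[\begin{smallmatrix}D\\I\end{smallmatrix}\right]$ has an essentially bounded inverse. With $K=-M^{-1}E\left[\begin{smallmatrix}C\\0\end{smallmatrix}\right]\in L^2_\loc$, the relation $u=Kx$ implies $(y,u)\in\mathcal N_-$.
\end{proof}

\noindent The \emph{available storage} is
\[
V_a(r,\xi)=\sup\bigl\{-S_{r,t}(z)\ \big|\ t\geq r,\ z\text{ is a solution with }x(r)=\xi\bigr\}\in[0,\infty].
\]
It is a lower bound for every storage function, and if it is finite, then it satisfies the dissipation inequality \cite{Wil72,HilM80}. For passivity, the next lemma is due to \cite{MorH24}.

\begin{lemma}\label{lem:avail}
If a termination exists and $V_a$ is finite, then $V_a$ is a quadratic storage function.
\end{lemma}

\begin{proof}
Fix $r$, and let $\mathcal X$ be the space of solutions that satisfy $u=Kx$ from some time on. For $z\in\mathcal X$, the function $t\mapsto S_{r,t}(z)$ is eventually nonincreasing and bounded below. Its limit $q(z)$ for $t\to\sup\T$ is a Hermitian form on $\mathcal X$. Every solution can be continued as a free solution from any time on, which does not increase its supply. Thus $-V_a(r,\xi)=\inf\{q(z)\mid z\in\mathcal X,\ x(r)=\xi\}$, and this is a Hermitian form by Lemma~\ref{lem:inf}.
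\end{proof}

\subsection{Construction of a quadratic storage function}

Every storage function lies between the available storage and the supply needed to reach the state from rest \cite{Wil72}. The following theorem is an approximate converse. It does not assume that $p_t^2$ is a storage function.

\begin{theorem}\label{thm:passive}
Suppose that \eqref{eq:sys} has a termination. Let $p_t$, $t\in\T$, be seminorms such that for all $r\leq t$
\begin{enumerate}[label=(H\arabic*)]
\item $p_t(x(t))\leq p_r(x(r))$ for every free solution,
\item $-S_{r,t}(z)\leq p_r(x(r))^2$ for every solution,
\item $p_t(x(t))^2\leq S_{r,t}(z)$ for every solution with $x(r)=0$.
\end{enumerate}
Then there is a quadratic storage function $W$ with
\[
\frac{p_t(x)^2}{2n+1}\leq W(t,x)\leq(2n+1)\,p_t(x)^2 .
\]
\end{theorem}

\begin{proof}
Let $\kappa=2n-1$. By (H1), Theorem~\ref{thm:nonneg} applies to $\dot x=(A+BK)x$ with the zero supply rate. After scaling, it gives Hermitian forms $R(t,\cdot)$ with $p_t^2/\kappa\leq R(t,\cdot)\leq\kappa p_t^2$ such that $R$ is nonincreasing along free solutions.

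By (H2) and Lemma~\ref{lem:avail}, $V_a$ is a quadratic storage function with $V_a(t,\cdot)\leq p_t^2$. Therefore
\[
d_{r,t}(z)\coloneqq S_{r,t}(z)-V_a\bigl(t,x(t)\bigr)+V_a\bigl(r,x(r)\bigr),\qquad r\leq t,
\]
is a nonnegative Hermitian form on the solutions, additive over adjacent intervals. Let $\mathcal Z_0$ be the space of solutions that vanish up to some time. For $z\in\mathcal Z_0$, let $S_t(z)$ and $d_t(z)$ be the values of $S_{r,t}(z)$ and $d_{r,t}(z)$ for all sufficiently early $r$. For $\eta\in\C^n$ and $z=(x,u,y)\in\mathcal Z_0$ we define
\begin{align*}
J_t(\eta,z)&=V_a\bigl(t,\eta+x(t)\bigr)+V_a(t,\eta)+\tfrac12d_t(z)+R(t,\eta),\\
W(t,\xi)&=\inf\bigl\{J_t(\eta,z)\ \big|\ \eta+x(t)=\xi\bigr\}.
\end{align*}
By Lemma~\ref{lem:inf}, $W(t,\cdot)$ is a nonnegative Hermitian form.

\emph{The bounds.} The choice $z=0$ gives $W\leq2V_a+R\leq(\kappa+2)p_t^2$. For the lower bound, let $\xi=\eta+x(t)$. Then $V_a(t,\xi)+V_a(t,\eta)\geq\frac12V_a(t,x(t))$. With (H3) and the Cauchy--Schwarz inequality we get
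\[
J_t(\eta,z)\geq\tfrac12S_t(z)+R(t,\eta)\geq\frac{p_t(x(t))^2}{2}+\frac{p_t(\eta)^2}{\kappa}\geq\frac{p_t(\xi)^2}{\kappa+2}.
\]

\emph{The dissipation inequality.} Let $\widetilde z$ be a solution, let $r\leq t$, and let $\widetilde x(r)=\eta+x(r)$ with $z\in\mathcal Z_0$. Let $z'$ be the free solution with $x'(r)=\eta$. Let $z''\in\mathcal Z_0$ agree with $z$ up to time $r$ and with $\widetilde z-z'$ afterwards. Then $\widetilde x(t)=x'(t)+x''(t)$, and
\begin{align*}
\tfrac12d_t(z'')&\leq\tfrac12d_r(z)+d_{r,t}(\widetilde z)+d_{r,t}(z'),\\
V_a\bigl(t,\widetilde x(t)\bigr)+d_{r,t}(\widetilde z)&=V_a\bigl(r,\widetilde x(r)\bigr)+S_{r,t}(\widetilde z),\\
V_a\bigl(t,x'(t)\bigr)+d_{r,t}(z')&\leq V_a(r,\eta),\\
R\bigl(t,x'(t)\bigr)&\leq R(r,\eta).
\end{align*}
The first line uses that $d_{r,t}$ is a nonnegative Hermitian form, and the third uses $S_{r,t}(z')\leq0$. Adding the four lines gives
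\[
W\bigl(t,\widetilde x(t)\bigr)\leq J_t\bigl(x'(t),z''\bigr)\leq J_r(\eta,z)+S_{r,t}(\widetilde z).
\]
Taking the infimum over $(\eta,z)$ completes the proof.
\end{proof}

\noindent We deduce a statement about storage functions of any form and regularity.

\begin{corollary}\label{cor:any}
Let $\nu\geq\ell$, and let $V$ be any storage function. Then there is a quadratic storage function $W$ such that
\[
\frac{p(x)^2}{2n+1}\leq W(t,x)\leq(2n+1)\,V(t,x)
\]
for every $t\in\T$ and every seminorm $p$ with $p^2\leq V(t,\cdot)$. In particular, if $V$ is uniformly definite with bounds $\alpha$ and $\beta$, then $W$ is uniformly definite with bounds $\alpha/(2n+1)$ and $(2n+1)\beta$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:term} provides a termination $K$. Let $p_t$ be the supremum of all seminorms $p$ with $p^2\leq V(t,\cdot)$, which is the largest such seminorm. If $\Phi$ is the state transition matrix of $A+BK$ from $r$ to $t\geq r$, then $p_t(\Phi\xi)^2\leq V(t,\Phi\xi)\leq V(r,\xi)$. By maximality $p_t\circ\Phi\leq p_r$, which is (H1). Since $V_a\leq V$, Lemma~\ref{lem:avail} shows that $V_a(t,\cdot)$ is a squared seminorm. Hence $V_a(t,\cdot)\leq p_t^2$, which is (H2). Finally, (H3) follows from $p_t^2\leq V(t,\cdot)$ and $V(r,0)=0$. Now apply Theorem~\ref{thm:passive}.
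\end{proof}

\noindent For passivity we obtain a criterion that does not refer to any storage function. As in \cite{MorH24}, $\AUC_\loc$ denotes the Hermitian matrix functions of locally bounded variation whose singular part is weakly decreasing.

\begin{corollary}\label{cor:criterion}
For the supply rate $\re(y^\He u)$ the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is a storage function with $a(\norm x)\leq V(t,x)\leq b(\norm x)$, where $a$ and $b$ are continuous, strictly increasing and zero at zero.
\item There are $M,\alpha,\beta>0$ such that, for all $r\leq t$ and all solutions $z$,
\begin{align*}
\norm{x(t)}&\leq M\norm{x(r)}&&\text{if }u=0,\\
-S_{r,t}(z)&\leq\beta\norm{x(r)}^2,\\
\alpha\norm{x(t)}^2&\leq S_{r,t}(z)&&\text{if }x(r)=0.
\end{align*}
\item There is a uniformly definite storage function $\frac12x^\He Q(t)x$ with $Q\in\AUC_\loc$.
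\end{enumerate}
Given (ii), the bounds in (iii) can be taken to be $\alpha/(2n+1)$ and $(2n+1)\max\{\beta,\alpha M^2\}$.
\end{corollary}

\begin{proof}
Clearly (iii) implies (i). Given (i), choose $\delta>0$ with $b(\delta)<a(1)$. The dissipation inequality along suitably scaled solutions gives (ii) with $M=1/\delta$, $\beta=b(1)$ and $\alpha=a(1)$.

Suppose that (ii) holds. Then $V_a(t,\xi)\leq\beta\norm\xi^2$, and $V_a$ is a quadratic storage function by Lemma~\ref{lem:avail}. With the state transition matrix $\Phi$ of $A$, define norms by
\[
p_t(\xi)^2=\max\Bigl\{V_a(t,\xi),\ \alpha\sup_{\tau\geq t}\norm{\Phi(\tau,t)\xi}^2\Bigr\}.
\]
They satisfy (H1), (H2) and $\alpha\norm\xi^2\leq p_t(\xi)^2\leq\max\{\beta,\alpha M^2\}\norm\xi^2$. Condition (H3) holds for the first term because $V_a$ is a storage function. For the second term, switch the input off at time $t$ and apply the last inequality of (ii) on $[r,\tau]$. Theorem~\ref{thm:passive} now gives the required quadratic storage function. By \cite[Section~3]{MorH24}, the matrix function of every quadratic storage function of a passive system lies in $\AUC_\loc$.
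\end{proof}

\begin{remark}
Consider a real nonlinear system $\dot x=f(x,u)$, $y=h(x,u)$ with $f,h\in\mathcal C^1$. Suppose that it is incrementally passive with an incremental storage function that satisfies $\alpha\norm{x-x'}^2\leq H(x,x')\leq\beta\norm{x-x'}^2$, but is otherwise arbitrary. Differences of solutions then obey (ii) with $M^2=\beta/\alpha$. These inequalities pass to the linearization along any solution with locally bounded input, first for bounded input perturbations and then by density. They are also preserved under complexification. Hence every such linearization has a quadratic storage function with bounds $\alpha/(2n+1)$ and $(2n+1)\beta$.
\end{remark}

\subsection{Optimality of the constant}

\begin{theorem}\label{thm:sharp}
Let $n\geq2$, consider passivity with $m=1$, and let $p(x)=\max_j\abs{x_1+\dots+x_j}$.
\begin{enumerate}
\item For every $\Lambda<(2n+1)^2$ there is a periodic system for which $p_t=p$ satisfies (H1)--(H3), but no quadratic storage function satisfies $cp^2\leq W\leq\Lambda cp^2$ with a constant $c>0$.
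\item For every $\Lambda<(2n-1)^2$ there is such a system for which $p^2$ is itself a storage function.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $d>\frac32$ and let $\rho>0$ be small. Take $\T=\R$, $D=d$, and the $2$-periodic coefficients
\begin{align*}
&A=0,\quad B=e_n,\quad C=-e_n^\He&&\text{on }[0,1),\\
&A=-\operatorname{diag}\bigl(\rho^{n-1},\ldots,\rho,\log(1/\rho)\bigr),\quad B=0,\quad C=0&&\text{on }[1,2).
\end{align*}
The projections $P_j$ onto the first $j$ coordinates do not increase $p$. The forward transition matrices are diagonal with nonincreasing entries in $(0,1]$, so they are convex combinations of $0,P_1,\ldots,P_n$. This proves (H1).

On $[0,1]$, a function $k(t)\abs{x_n}^2$ satisfies the dissipation inequality if $\dot k=-(2k+1)^2/(4d)$, that is, if
\[
\frac1{2k(t)+1}=r_0+\frac t{2d}.
\]
The choice $r_0=\frac23$ gives $0<k\leq\frac14$, and the choice $r_0=\frac13-\frac1{2d}$ gives $k\geq1$. Extend both functions linearly over $[1,2]$ with $k(2)=k(0)$, and then periodically. For small $\rho$, the decay of $x_n$ on $[1,2]$ makes both of them define storage functions. The first one gives (H2), since $\abs{x_n}\leq2p(x)$. The second one gives (H3), since states reached from rest are multiples of $e_n$, on which $p(x)=\abs{x_n}$.

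Suppose that for every small $\rho$ there is a quadratic storage function with $cp^2\leq W\leq\Lambda cp^2$. Define $v$ by $v_1=(-1)^{n-1}$ and $v_j=2(-1)^{n-j}$ for $j\geq2$, so that $p(v)=1$ and $v_n=2$. On $[0,1]$, the constant input $\tau=2/(d-\frac12)$ steers $v$ to $v+\tau e_n$ with supply $(d-\frac12)\tau^2-2\tau=0$.

Let $(q^-,q^+)$ be a limit point of the Ces\`aro means of the sequence $c^{-1}\bigl(W(2i,\cdot),W(2i+1,\cdot)\bigr)$, $i\geq0$. Let $E$ be the transition matrix over $[1,2]$. Then $p^2\leq q^\pm\leq\Lambda p^2$, and the dissipation inequality gives
\[
q^-(Ex)\leq q^+(x)\leq q^-(x),\qquad q^+(v+\tau e_n)\leq q^-(v)\leq\Lambda .
\]
In particular, $q^+(E^ix)\leq q^+(x)$ for all $i\geq0$. For $j<n$ and $i=\lceil\rho^{\,j-n+1/2}\rceil$ we have $E^i\to P_j$ as $\rho\to0$. Therefore a limit point $q$ of $q^+$ satisfies $q\circ P_j\leq q$ for all $j$. Contractive projections are orthogonal, so $q$ is diagonal. In particular, it is invariant under sign changes of the coordinates, and
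\[
\Lambda\geq q(v+\tau e_n)=q\bigl((1,2,\ldots,2)+\tau e_n\bigr)\geq(2n-1+\tau)^2 .
\]
Since $\tau\to2$ as $d\to\frac32$, the first claim follows. For the second claim, take $B=0$ and $C=0$ at all times. Then $p^2$ is a storage function, and the same argument applies with $\tau=0$.
\end{proof}

\section{Classification of the supply rates}\label{sec:class}

We now show that the conditions on $\nu$ in Corollaries~\ref{cor:convex} and~\ref{cor:any} account for all cases in which their conclusions hold. If $\nu<\ell$, then one can build systems into which energy flows regardless of the input.

\begin{lemma}\label{lem:output}
Assume \eqref{eq:normal} and $\nu<\ell$. Then there are $D\in\C^{\ell,m}$, $c_+\in\C^\ell$ and $k_+\in\C^m$ such that
\[
s(c_+\zeta+Du,u)\geq\abs\zeta^2\qquad\text{for all }\zeta\in\C,\ u\in\C^m,
\]
with equality for $u=k_+\zeta$. If $\nu>0$, then there are also $c_-$ and $k_-$ for which the same holds with $-\abs\zeta^2$ on the right-hand side.
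\end{lemma}

\begin{proof}
Let $\mathcal Y=\C^\ell\times\{0\}$ and $\delta=\dim\Ker\Pi$. By \eqref{eq:normal} we have $\mathcal Y\cap\Ker\Pi=\{0\}$, so $\delta\leq m$. The matrix $\Pi$ has $\ell+m-\delta-\nu>m-\delta$ positive eigenvalues. Choose a subspace $\mathcal N$ of dimension $m-\delta$ on which $s$ is positive definite and which is complementary to $\mathcal Y\oplus\Ker\Pi$. This is possible because the first condition defines a nonempty open set of subspaces and the second a dense one. Then $\mathcal N\oplus\Ker\Pi=\{(Du,u)\mid u\in\C^m\}$ for some $D$.

By Sylvester's law of inertia, the $\Pi$-orthogonal complement of $\mathcal N$ contains a vector $w_+$ with $s(w_+)=1$. If $\nu>0$, it also contains a vector $w_-$ with $s(w_-)=-1$. Write $w_\pm=(c_\pm+Dk_\pm,k_\pm)$. With $v=u-k_\pm\zeta$ we obtain $s(c_\pm\zeta+Du,u)=\pm\abs\zeta^2+s(Dv,v)$, where $s(Dv,v)\geq0$.
\end{proof}

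\noindent Let $h(t)$ be a locally bounded measurable row vector, and let $\sigma(t)$ be a piecewise constant sign, which must be positive if $\nu=0$. For the system
\[
\dot x=A(t)x,\qquad y=c_{\sigma(t)}h(t)x+Du,
\]
Lemma~\ref{lem:output} shows that the dissipation inequality is equivalent to
\begin{equation}\label{eq:reduced}
V\bigl(t,x(t)\bigr)-V\bigl(r,x(r)\bigr)\leq\int_r^t\sigma(\tau)\abs{h(\tau)x(\tau)}^2\td\tau\qquad\text{along }\dot x=Ax .
\end{equation}
A change of variables $\widetilde x=L(t)x$, with $L$ invertible and locally Lipschitz, preserves this class of systems. In the following examples we may therefore measure uniform definiteness against $\norm{L(t)x}^2$.

\begin{example}\label{ex:nonconvex}
Assume \eqref{eq:normal} and $\nu<\ell$. On $\T=(0,\infty)$ take
\[
\dot x_1=x_1,\qquad\dot x_2=x_1,\qquad hx=7x_2,\qquad\sigma=+1,\qquad L(t)=\operatorname{diag}(1,e^{-t}).
\]
Let $\eta=x_1-2x_2$ and $q(x)=\abs\eta^2+\abs{x_2}^2$. Then $\frac15\abs{x_1}^2\leq q(x)\leq2\abs{x_1}^2+9\abs{x_2}^2$, and along solutions
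\[
\dot q=-2\abs\eta^2-2\re(\overline\eta x_2)+4\abs{x_2}^2\leq5\abs{x_2}^2 .
\]
Define
\[
V(t,x)=\min\bigl\{q(x),4\abs{x_1}^2\bigr\}+e^{-2t}q(x),
\]
so that $\frac15\norm{L(t)x}^2\leq V(t,x)\leq9\norm{L(t)x}^2$. Wherever $4\abs{x_1}^2\leq q(x)$, we have $2\abs{x_1}^2\leq9\abs{x_2}^2$, and the derivative of $4\abs{x_1}^2$ is at most $36\abs{x_2}^2$. Along a solution, the minimum is locally Lipschitz, and its derivative is almost everywhere that of a term attaining it. Hence $\dot V\leq41\abs{x_2}^2\leq\abs{hx}^2$, and $V$ is a uniformly definite storage function.

Suppose that $W$ is a quadratic storage function with $W(t,x)\leq\beta\norm{L(t)x}^2$. Let $w(t)=W(t,e_1)$ and $\overline w=\limsup_{t\to\infty}w(t)$. Since $W(t,e_2)\to0$, we have $W(t,x)-w(t)\abs{x_1}^2\to0$ for every fixed $x$. The solution with $x(t)=e_1$ satisfies $x(t+\delta)=(e^\delta,e^\delta-1)$. Applying \eqref{eq:reduced} on $[t,t+\delta]$ and letting $t\to\infty$ gives
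\[
(e^{2\delta}-1)\,\overline w\leq49\,\delta\,(e^\delta-1)^2\qquad\text{for all }\delta>0 .
\]
For $\delta\to0$ this forces $\overline w=0$. Thus no quadratic storage function is uniformly definite.
\end{example}

\noindent When both signs are available in \eqref{eq:reduced}, convexity no longer helps. The obstruction is that a Hermitian form has the same trace in every orthonormal basis.

\begin{lemma}\label{lem:six}
For every $\Lambda\geq1$ there are squared norms $V_1,\ldots,V_6$ and Hermitian forms $w_1,\ldots,w_5$ on $\C^3$ with $V_{k+1}\leq V_k+w_k$, such that no Hermitian forms $q_1,\ldots,q_6$ satisfy
\begin{equation}\label{eq:six}
\Lambda^{-1}V_k\leq q_k\leq\Lambda V_k\quad(k\leq6),\qquad q_{k+1}\leq q_k+w_k\quad(k\leq5).
\end{equation}
\end{lemma}

\begin{proof}
Let $v_1,v_2,v_3$ be the standard basis, and let $v_4,v_5,v_6$ be an orthonormal basis whose vectors have no zero entries. Define $\mu(x)=(\overline{x_2}x_3,\overline{x_3}x_1,\overline{x_1}x_2)$ and
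\[
\phi_k(x)=\max\bigl\{\re(\eta^\He\mu(x))\ \big|\ \eta\in\C^3,\ \norm\eta\leq1,\ \re(\eta^\He\mu(v_k))\geq0\bigr\}.
\]
Thus $\phi_k$ is the maximum of a bounded family of Hermitian forms, each of which is nonnegative at $v_k$. It is also the distance from $\mu(x)$ to the ray $\{-\lambda\mu(v_k)\mid\lambda\geq0\}$.

The values of $\mu$ lie in the closed cone of vectors whose three entries have a real nonnegative product. Each of the six rays meets this cone only in zero. Indeed, $\mu(v_k)=0$ for $k\leq3$, and for $k\geq4$ the entries of $-\mu(v_k)$ have a negative product. By compactness, there is $c\in(0,1]$ with $c\norm{\mu(x)}\leq\phi_k(x)\leq\norm{\mu(x)}$ for all $k$ and $x$. Consequently $c^{k+1}\phi_{k+1}\leq c^k\phi_k$, and $\gamma\coloneqq\min_{k\geq4}c^k\phi_k(v_k)$ is positive.

Fix $0<\varepsilon<\gamma/\Lambda^2$ and put
\[
Q_k(x)=\varepsilon\norm x^2+\omega\bigl(\norm x^2-\abs{v_k^\He x}^2\bigr),\qquad V_k=c^k\phi_k+Q_k,\qquad w_k=Q_{k+1}-Q_k .
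\]
Then $V_{k+1}\leq V_k+w_k$. At $x=\lambda v_k+x'$ with $x'\perp v_k$, the forms that define $c^k\phi_k$ are bounded below by $-C(\abs\lambda\norm{x'}+\norm{x'}^2)$ with a common constant $C$. For large $\omega$, each $V_k$ is therefore a maximum of positive definite forms, and hence a squared norm. We have $Q_k(v_k)=\varepsilon$ for all $k$, $V_k(v_k)=\varepsilon$ for $k\leq3$, and $V_k(v_k)\geq\gamma$ for $k\geq4$.

If \eqref{eq:six} held, the Hermitian forms $r_k=q_k-Q_k$ would be nonincreasing in $k$, and
\[
3\Bigl(\frac\gamma\Lambda-\varepsilon\Bigr)\leq\sum_{k=4}^6r_k(v_k)\leq\sum_{k=4}^6r_3(v_k)=\sum_{k=1}^3r_3(v_k)\leq\sum_{k=1}^3r_k(v_k)\leq3(\Lambda\varepsilon-\varepsilon).
\]
This contradicts the choice of $\varepsilon$.
\end{proof}

\begin{example}\label{ex:convex}
Assume \eqref{eq:normal} and $0<\nu<\ell$. We concatenate the sequences of Lemma~\ref{lem:six} for $\Lambda=1,2,\ldots$, joining consecutive sequences by any Hermitian form that dominates the next squared norm. This gives squared norms $V_k$ and Hermitian forms $w_k$, $k\geq0$, with $V_{k+1}\leq V_k+w_k$.

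Next we refine the steps. Write $w_k=w_k^+-w_k^-$ with $w_k^\pm\geq0$. Go from $V_k$ to $V_k+w_k^+$ by adding nonnegative forms of rank one. Then go to the smaller function $V_{k+1}+w_k^-$ with increment zero, and from there to $V_{k+1}$ by subtracting nonnegative forms of rank one. All intermediate functions are squared norms, and the new increments add up to $w_k$. After renumbering, $w_k(x)=\sigma_k\abs{h_kx}^2$ with signs $\sigma_k$ and row vectors $h_k$.

By John's theorem \cite{Joh48}, every squared norm on $\R^6$ lies between a positive definite quadratic form and six times that form. Averaging over unimodular scalars gives Hermitian matrices $P_k>0$ with $x^\He P_kx\leq V_k(x)\leq6x^\He P_kx$. Let $V(t,\cdot)$ and $P(t)$ be the piecewise linear interpolants of $V_k$ and $P_k$ on $\T=(0,\infty)$, and take
\[
A=0,\qquad(\sigma,h)=(\sigma_k,h_k)\ \text{ on }[k,k+1),\qquad L(t)=P(t)^{1/2}.
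\]
Then $V$ satisfies \eqref{eq:reduced}, so it is a convex storage function, and $\norm{L(t)x}^2\leq V(t,x)\leq6\norm{L(t)x}^2$. A uniformly definite quadratic storage function would lie between $\Lambda^{-1}V$ and $\Lambda V$ for all large $\Lambda$. Its values at the six times belonging to such a $\Lambda$ would solve \eqref{eq:six}, which is impossible.
\end{example}

\begin{remark}
Both examples can be given bounded coefficients. In the variable $\widetilde x$, introduce a new time by $\mathrm d\widetilde t=\omega\td t$ with $\omega=1+\norm A+\norm h^2$. This replaces $A$ and $h$ by $A/\omega$ and $h/\sqrt\omega$, and it preserves \eqref{eq:reduced}.
\end{remark}

\noindent We can now state the classification.

\begin{theorem}\label{thm:main}
Let $\Pi\in\C^{\ell+m,\ell+m}$ be a Hermitian matrix with $\nu$ negative eigenvalues that satisfies \eqref{eq:normal}. Consider all systems \eqref{eq:sys} with $m$ inputs and $\ell$ outputs, of any finite state dimension and on any open time interval.
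\begin{enumerate}
\item Every system with a uniformly definite storage function has a uniformly definite quadratic one if and only if $\nu\geq\ell$.
\item Every system with a uniformly definite convex storage function has a uniformly definite quadratic one if and only if $\nu\geq\ell$ or $\nu=0$.
\item For every $\Pi$, a system has a uniformly definite quadratic storage function if and only if it has a storage function that satisfies \eqref{eq:curv} for some $0<\alpha\leq\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first statement follows from Corollary~\ref{cor:any} and Example~\ref{ex:nonconvex}. The second follows from Corollaries~\ref{cor:convex} and~\ref{cor:any} and Example~\ref{ex:convex}. The third follows from Theorem~\ref{thm:curv} and the parallelogram law.
\end{proof}

\section{Conclusion}

For passivity and $L^2$-gain bounds, the search for a uniformly definite storage function of an LTV system can be restricted to quadratic forms, at the price of a factor of at most $2n+1$ in each bound. Among constant quadratic supply rates, this restriction is justified for all systems exactly when $\nu\geq\ell$. For every other supply rate there are systems whose uniformly definite storage functions are all nonquadratic, and if $0<\nu<\ell$, then one of these functions can even be chosen convex.

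The factor $2n+1$ is optimal in Theorem~\ref{thm:passive} for $n\geq2$. When $p_t^2$ is itself a storage function of a passive system, we have only shown that the best factor lies between $2n-1$ and $2n+1$. We also do not know whether Example~\ref{ex:convex} has a counterpart with two states.

\appendix

\section{Appendix}

We include a proof of the standard fact on partial minimization used in Section~\ref{sec:passive}.

\begin{lemma}\label{lem:inf}
Let $q$ be a Hermitian form on a complex vector space $\mathcal X$, and let $T:\mathcal X\to\C^n$ be linear and surjective. If $\widetilde q(\xi)=\inf\{q(z)\mid Tz=\xi\}$ is finite for every $\xi$, then $\widetilde q$ is a Hermitian form.
\end{lemma}

\begin{proof}
Let $b$ be the sesquilinear form of $q$, linear in its first argument, and let $T'$ be a linear right inverse of $T$. Since $\widetilde q(0)$ is finite, $q$ is nonnegative on $\Ker T$. We have
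\[
\widetilde q(\xi)=q(T'\xi)+\inf_{v\in\Ker T}\bigl(2\re b(v,T'\xi)+q(v)\bigr).
\]
Finiteness of this infimum means that the functional $\lambda_\xi=b(\cdot,T'\xi)$ is bounded on $\Ker T$ with respect to the seminorm $\sqrt q$, and the infimum then equals $-\norm{\lambda_\xi}^2$. The dual of a semi-inner product space is a Hilbert space, and $\lambda_\xi$ depends antilinearly on $\xi$. Hence $\widetilde q(\xi)=q(T'\xi)-\norm{\lambda_\xi}^2$ is a Hermitian form.
\end{proof}

\end{document}
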